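# Source Seeking with Robot Swarms among Many Sources: A Sharp Threshold on the Shape of the Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid swarm can search for a source by moving along the sum of its robots' offsets, weighted by their readings. The known guarantees for this law need a signal with one critical point and a swarm that is small for that signal. We study noise-free signals, in the plane or in space, that are sums of any number of static sources with arbitrary positive strengths. We ask whether the swarm, from almost every initial position, comes within a fixed distance of some source, however the sources are arranged.

For sources that decay as $|z|^{-p}$, the answer depends on the ratio $\chi$ between the trace and the smallest eigenvalue of the formation's covariance. If $\chi<p+2$, the swarm succeeds, to within a fixed multiple of its radius. If $\chi>p+2$, suitably placed sources trap it on an attracting cycle or equilibrium arbitrarily many radii from all of them. For a class of exponentially decaying sources, which includes diffusion with degradation in a uniform wind, every non-degenerate formation of every size succeeds. The last result extends to planar constant-speed unicycles with a common initial heading and a small enough turning radius, chosen independently of the sources.

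## I. Introduction

A swarm sent to find a leak or an emitter rarely knows how many sources there are, where they lie, or how strong they are. Its size is also bounded below by the need to avoid collisions. A useful guarantee should therefore hold for a given formation and for all arrangements of sources at once.

Formation-based methods usually estimate the gradient of the signal [3], often from circular or spherical deployments [4], [5]. Acuaviva, Garcia de Marina and Jimenez [1] (see also [2]) replace the gradient by an ascending direction, which any non-degenerate formation can approximate. Their analysis fixes a signal with a single critical point and then takes the swarm sufficiently small. Several sources create further critical points, near which the error due to the swarm's size can exceed the gradient. That analysis then gives no information. Existing multi-source methods use other controllers, with bounds on the task parameters [6] or with explicit exploration [7].

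In this work we keep the law of [1] and remove both assumptions. We prove three results.

- For power-law sources there is a sharp threshold on the elongation of the formation (Theorem III.1). Below it, the swarm approaches a source from almost every initial position. Above it, there are traps arbitrarily far from all sources. For the inverse-square law in the plane, the critical aspect ratio is $\sqrt3$. We leave the threshold itself open, except in one case.
- For exponentially decaying sources there is no threshold (Theorem III.3). With high probability, the distance travelled is linear in the initial distance to a source, up to a logarithmic term.
- For the same sources, a similar bound holds for aligned planar unicycles with constant speed and a sufficiently large bounded turning rate (Theorem III.5).

The positive results rest on volume expansion, so the swarm need not ascend at every instant. This principle is Rantzer's density criterion [8], and related arguments appear for gradient flows of random potentials [9]. The ratio $\chi$ is the largest value of the effective dimension of Meyers and Serrin [10].

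The main difficulty is the converse, because the small-swarm limit of the law increases the signal and has no cycles. We show that rows of weak sources can carry a swarm of positive size downhill, and we use them to close a loop through a saddle. The creation of attracting cycles near such loops, including through a half twist in space, is a classical mechanism [11]. To our knowledge, the threshold and the guarantees for arbitrary formations are new.

## II. The location problem with many sources

### A. Preliminaries and problem formulation

Let $n\in\{2,3\}$. The $N$ robots occupy the positions $r+x_i\in\mathbb R^n$, where $r$ is their centroid and $X=(x_1,\dots,x_N)$ is the *geometry*. We write $\langle f(x)\rangle=\frac1N\sum_i f(x_i)$, so that $\langle x\rangle=0$, and we set
$$D=\max_i|x_i|,\qquad P=\langle xx^T\rangle .$$
The geometry is always non-degenerate, meaning that $P$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We use two scale-invariant measures of its shape,
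$$\chi=\frac{\operatorname{tr}P}{\lambda_1},\qquad \kappa=\frac{D^2}{\lambda_1},\qquad n\le\chi\le\kappa .$$

**Definition II.1.** A *kernel* is a smooth function $\phi:\mathbb R^n\setminus\{0\}\to(0,\infty)$. A *signal* is a finite sum
$$\sigma(r)=\sum_j q_j\,\phi(r-y_j),\qquad q_j>0,$$
and the points $y_j$ are its *sources*. A kernel is *exponential*, with constants $k,K,r_0>0$, if it is integrable on $\{|z|\ge r_0\}$ and satisfies there
$$k\le|\nabla\log\phi(z)|\le K,\qquad \|\nabla^2\log\phi(z)\|\le K/|z| .$$

Under free dynamics, all robots take the velocity proposed in [1]. The geometry is then constant, and
$$\dot r=\hat L_\sigma(r):=\frac1{D^2}\langle\sigma(r+x)\,x\rangle. \tag{1}$$

For $R>D$, let $U_R$ be the set of points at distance greater than $R$ from every source. Let $\operatorname{len}_R$ be the distance that the centroid travels before leaving $U_R$. It is $0$ if the centroid starts outside $U_R$, and we set it to $\infty$ if the centroid never leaves.

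**Definition II.2.** The *capture radius* of $(\phi,X)$ is the infimum of those $R>D$ such that, for every signal with kernel $\phi$, almost every solution of (1) leaves $U_R$ in finite time. It is infinite if there is no such $R$. A *trap* is a hyperbolic attracting equilibrium or periodic orbit of (1).

**Problem II.3.** Determine which kernels and geometries have a finite capture radius.

An exceptional null set is unavoidable, since there is an equilibrium between two distant sources. A trap contained in $U_R$ keeps an open set of solutions in $U_R$ forever. Traps at arbitrarily large distances therefore make the capture radius infinite.

### B. The divergence of the ascending direction

We begin with a quantitative form of the criterion in [8].

**Lemma II.4.** *Let $U\subset\mathbb R^n$ be open. Let $v(t,r)$ and $\Theta(t,r)>0$ be of class $C^1$ on $[0,\infty)\times U$, with*
$$\partial_t\Theta+\operatorname{div}(\Theta v)\ge\gamma\Theta .$$
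*If $E_t$ is the set of initial points whose solutions of $\dot r=v$ stay in $U$ during $[0,t]$, then*
$$\int_{E_t}\Theta(0,r)\,dr\le e^{-\gamma t}\int_U\Theta(t,r)\,dr .$$

*Proof.* Let $\mathcal J$ be the Jacobian determinant of the flow. By Liouville's formula, $\frac{d}{dt}(\Theta\mathcal J)=(\partial_t\Theta+\operatorname{div}(\Theta v))\mathcal J\ge\gamma\Theta\mathcal J$ along solutions. The flow maps $E_t$ injectively into $U$, so a change of variables gives the claim. ∎

The identity
$$D^2\operatorname{div}\hat L_\sigma(r)=\langle x\cdot\nabla\sigma(r+x)\rangle$$
is linear in $\sigma$. An estimate for one source thus applies to every arrangement of sources.

**Proposition II.5.** *Let $\phi(z)=|z|^{-p}$, $p>0$, and suppose that $\epsilon:=p+2-\chi>0$. There are constants $C_p,c_p>0$, depending only on $p$, such that for $|z|\ge C_pD/\epsilon$,*
$$\langle x\cdot\nabla\phi(z+x)\rangle\ge c_p\epsilon\lambda_1|z|^{-p-2},\qquad |\langle\phi(z+x)x\rangle|\le C_p\lambda_1|z|^{-p-1}.$$

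*Proof.* For $|z|\ge2D$, Taylor's formula and $\langle x\rangle=0$ give
$$\begin{aligned}
\langle\phi(z+x)x\rangle&=P\nabla\phi(z)+O_p(D\operatorname{tr}P\,|z|^{-p-2}),\\
\langle x\,\nabla\phi(z+x)^T\rangle&=P\nabla^2\phi(z)+O_p(D\operatorname{tr}P\,|z|^{-p-3}).
\end{aligned}\tag{2}$$
With $\hat z=z/|z|$, we have
$$\nabla^2\phi(z)=p|z|^{-p-2}\big((p+2)\hat z\hat z^T-I\big). \tag{3}$$
Hence $\operatorname{tr}(P\nabla^2\phi)\ge p\epsilon\lambda_1|z|^{-p-2}$. Both claims follow, since $\operatorname{tr}P\le(p+2)\lambda_1$ and $\epsilon\le p$. ∎

For an exponential kernel, the readings within a large swarm may differ by many orders of magnitude. We therefore expand $\log\phi$ instead of $\phi$.

**Proposition II.6.** *Let $\phi$ be exponential, and put*
$$\ell=\max\{D,1/k\},\qquad R=D+\max\{r_0,\;8\kappa K\ell/k\}. \tag{4}$$
*For $|z|\ge R$,*
$$\frac{\langle x\cdot\nabla\phi(z+x)\rangle}{\langle\phi(z+x)\rangle}\ge\frac{kD^2}{8\kappa\ell},\qquad
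\frac{|\langle\phi(z+x)x\rangle|}{\langle\phi(z+x)\rangle}\le\frac{KD^2}{k\ell}.$$

*Proof.* Let $\xi=\nabla\log\phi(z)$, $g_i(t)=\log\phi(z+tx_i)$ and $s_i=g_i(1)-g_i(0)$. By (4), $|g_i''|\le\beta:=kD^2/(8\kappa\ell)$ on $[0,1]$. Thus $s_i$ is within $\beta/2$ of both $g_i'(1)$ and $g_i'(0)=\xi\cdot x_i$. Jensen's inequality for $u\log u$ shows that the first quotient satisfies
$$\frac{\langle e^s g'(1)\rangle}{\langle e^s\rangle}\ge\frac{\langle se^s\rangle}{\langle e^s\rangle}-\frac\beta2\ge\log\langle e^s\rangle-\frac\beta2\ge\Psi(1)-\beta,$$
where $\Psi(t)=\log\langle e^{t\xi\cdot x}\rangle$.

Put $b=D|\xi|\ge kD$ and $t=\min\{1,1/b\}$. We have $e^u\ge1+u+u^2/3$ for $u\ge-1$, and $\langle(\xi\cdot x)^2\rangle\ge b^2/\kappa$. Therefore
$$\Psi(t)\ge\log\Big(1+\frac{t^2b^2}{3\kappa}\Big)\ge\frac{t^2b^2}{4\kappa}.$$
Since $\Psi$ is convex and $\Psi(0)=0$, it follows that $\Psi(1)\ge\Psi(t)/t\ge\min\{b,b^2\}/(4\kappa)\ge2\beta$. This proves the first bound.

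The vector $\langle e^{ts}x\rangle/\langle e^{ts}\rangle$ has norm at most $D$ and vanishes at $t=0$. Its derivative is a weighted covariance of $x$ and $s$, whose norm is at most $KD^2$ because $|s_i|\le KD$. So the second quotient is at most $\min\{D,KD^2\}\le KD^2/(k\ell)$. ∎

## III. Convergence results

### A. Free dynamics case

Our main result shows that the condition in Proposition II.5 marks the true limit of the law.

**Theorem III.1.** *Let $n\in\{2,3\}$, let $\phi(z)=|z|^{-p}$ with $p>0$, and let $X$ be non-degenerate.*

*(a) If $\chi<p+2$, the capture radius is at most $R=C_pD/(p+2-\chi)$. Moreover, if the sources lie in a ball of radius $d\ge R$ and $r(0)$ is uniformly distributed in that ball, then*
$$\Pr(\operatorname{len}_R>t)\le C_p'\,(d/R)^{p+1}\exp\big(-c_p'(p+2-\chi)\,t/d\big).$$
*The positive constants depend only on $p$.*

*(b) If $\chi>p+2$, or if $n=3$ and $p\le1$, then for every $R>D$ some signal has a trap contained in $U_R$. In particular, the capture radius is infinite. When $p>n-2$, the trap can be taken to be a periodic orbit.*

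Part (b) is proved in the Appendix.

*Proof of (a).* Centre the ball at the origin. The ellipsoid $\mathcal E=\{r: r^TP^{-1}r<4d^2/\lambda_1\}$ contains the open ball of radius $2d$ and lies in the ball of radius $2d\sqrt{p+2}$. If $|r|\ge2d$ and $z=r-y_j$, then $r\cdot z\ge d|r|$. By (2),
$$r^TP^{-1}\langle\phi(z+x)x\rangle\le|r|\,|z|^{-p-2}\big(-pd+O_p(D)\big).$$
This is negative once $C_p$ is large enough. Hence a solution can leave $U=\mathcal E\cap U_R$ only by leaving $U_R$.

Set $\Theta=\sum_jq_j|r-y_j|^{-p-1}$ and $v=D^2\hat L_\sigma/(C_p\lambda_1\Theta)$. The fields $v$ and $\hat L_\sigma$ have the same oriented orbits. On $U$, Proposition II.5 gives
$$|v|\le1,\qquad\operatorname{div}(\Theta v)\ge c_p'(p+2-\chi)\,\Theta/d .$$
Also $\sup_U\Theta/\inf_U\Theta=O_p((d/R)^{p+1})$. If $\operatorname{len}_R>t$, the solution of $\dot r=v$ stays in $U$ up to time $t$, so Lemma II.4 gives the stated bound. Letting $t\to\infty$, and then $d\to\infty$, bounds the capture radius. ∎

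Note that (b) does not contradict [1], where a signal with one critical point is fixed before the swarm is shrunk. It shows that, above the threshold, no ratio between the size of the swarm and its distance to the sources is safe for all signals. When $p>n-2$, the robots can remove the obstruction by using their covariance.

**Corollary III.2.** *Let $\phi(z)=|z|^{-p}$ with $p>n-2$. For every non-degenerate geometry, the law $\dot r=P^{-1}\hat L_\sigma(r)$ has capture radius at most $C_{p,n}\chi D$.*

*Proof.* By (2) and (3), $P^{-1}\langle\phi(z+x)x\rangle=\nabla\phi(z)+O_p(\chi D|z|^{-p-2})$. The divergence of this field is $p(p+2-n)|z|^{-p-2}+O_p(\chi D|z|^{-p-3})$. The previous proof now applies, with a ball in place of $\mathcal E$. ∎

For exponential kernels no correction is needed. With $\ell$ and $R$ as in (4), define
$$\Theta(r)=\langle\sigma(r+x)\rangle,\qquad v=\frac{k\ell}{K}\frac{\hat L_\sigma}{\Theta},\qquad\gamma=\frac{k^2}{8\kappa K}. \tag{5}$$
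The robots can compute both $\Theta$ and $v$ from their readings. Write $q_\Sigma=\sum_jq_j$. For a bounded set $B\subset U_R$ of volume $|B|>0$, put
$$A_B=\frac{q_\Sigma\int_{|z|\ge r_0}\phi}{|B|\,\inf_B\Theta}.$$

**Theorem III.3.** *Let $\phi$ be exponential. Every non-degenerate geometry, of any size, has capture radius at most the number $R$ in (4). If $r(0)$ is uniformly distributed in $B$, then*
$$\Pr(\operatorname{len}_R>t)\le A_Be^{-\gamma t}. \tag{6}$$
*In particular, if a source of strength $q$ lies within distance $d$ of every point of $B$, then with probability at least $1-\epsilon$,*
$$\operatorname{len}_R\le\frac{8\kappa K}{k^2}\Big(K(d+D)+\log\frac{C_\phi\, q_\Sigma}{\epsilon\, q\,|B|}\Big),$$
*where $C_\phi$ depends only on $\phi$ and $r_0$.*

*Proof.* Summing Proposition II.6 over the sources gives $|v|\le1$ and $\operatorname{div}(\Theta v)\ge\gamma\Theta$ on $U_R$. Moreover, $\int_{U_R}\Theta\le q_\Sigma\int_{|z|\ge r_0}\phi$. Lemma II.4 yields (6), and hence the bound on the capture radius. For the last claim, integrate $|\nabla\log\phi|\le K$ along rays to obtain $\inf_B\Theta\ge q\,e^{-K(d+D)}\min_{|z|=r_0}\phi$. ∎

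*Remark III.4.* The proof uses only $|x_i|\le D$ and $\lambda_1\ge D^2/\kappa$. Suppose that the geometry is a prescribed $C^1$ function of time that obeys these bounds, with $|\dot x_i|\le\gamma/(2K)$. Then $|\partial_t\Theta|\le\gamma\Theta/2$ on $U_R$. So (6) holds for the morphing swarm $\dot r=v$, with $\gamma/2$ in place of $\gamma$.

### B. Non-holonomic swarm

Let $n=2$, and consider unicycles with a fixed speed $u_r>0$,
$$\dot r_i=u_r\,m(\alpha_i),\qquad m(\alpha)=(\cos\alpha,\sin\alpha)^T,\qquad\dot\alpha_i=\omega_i .$$
We assume a common initial heading $\alpha_0$. In place of the alignment law of [1], all robots use the turning rate
$$\omega=\frac{u_r}{\rho\,\big(1+\tfrac12v(r)\cdot m(\alpha)\big)}, \tag{7}$$
with $v$ from (5). The geometry stays constant, and $2u_r/(3\rho)\le\omega\le2u_r/\rho$ on $U_R$. The swarm flies loops that drift along $v$.

**Theorem III.5.** *Let $\phi$ be exponential. There is $\rho_0>0$, depending only on $k,K,D,\kappa$, with the following property. If $0<\rho\le\rho_0$ and $r(0)$ is uniformly distributed in $B$, then the time $T$ at which the centroid leaves $U_R$ under (7) satisfies*
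$$\Pr(T>t)\le e\,A_B\,e^{-\gamma u_rt/12}.$$

*Proof.* With $\alpha$ as the independent variable, $dr/d\alpha=\rho F$, where $F=(1+\frac12v\cdot m)m$. Let
$$f=\frac{\operatorname{div}(\Theta F)}{\Theta}=\frac{m\cdot\nabla\Theta+\frac12m^T\nabla(\Theta v)\,m}{\Theta}.$$
Its mean over $\alpha$ is $\bar f=\operatorname{div}(\Theta v)/(4\Theta)\ge\gamma/4$. The function $h=\int_{\alpha_0}^\alpha(f-\bar f)\,d\alpha'$ is periodic in $\alpha$.

For $|z|\ge R-D$ we have $|\nabla\phi|\le K\phi$ and $\|\nabla^2\phi\|\le2K^2\phi$. Hence $|h|,|\nabla h|\le C_0$ on $U_R$, where $C_0$ depends only on $k,K,D$. Take $\rho_0=\min\{1,\gamma/12\}/C_0$ and $\tilde\Theta=\Theta e^{-\rho h}$. Then
$$\partial_\alpha\tilde\Theta+\operatorname{div}(\tilde\Theta\rho F)=\rho\,(\bar f-\rho F\cdot\nabla h)\,\tilde\Theta\ge\frac{\rho\gamma}{8}\tilde\Theta .$$
We have $\tilde\Theta=\Theta$ at $\alpha_0$ and $\tilde\Theta\le e\Theta$ throughout. Since $\alpha(t)-\alpha_0\ge2u_rt/(3\rho)$ for $t<T$, Lemma II.4 gives the result. ∎

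## IV. Examples

For the inverse-square law in the plane, the condition $\chi<p+2$ reads $\lambda_2<3\lambda_1$. Four robots at the corners of a rectangle thus have a finite capture radius if the ratio of the long side to the short side is below $\sqrt3$. They have an infinite one if it is above $\sqrt3$. In space, the condition is $\lambda_2+\lambda_3<3\lambda_1$.

Steady diffusion in space has the kernel $1/|z|$, for which every formation can be trapped. Any amount of degradation changes this conclusion. The kernel $e^{-k|z|}/|z|$ is exponential with $K=2k$ and $r_0=1/k$, so every formation has capture radius at most $D+16\kappa\max\{D,1/k\}$.

With a uniform wind $b$ and a degradation rate $c>0$, the kernel is $e^{b\cdot z/2-k'|z|}/|z|$, where $k'=\sqrt{c+|b|^2/4}$. It is exponential with $k=k'-|b|/2$, $K=2k'+|b|/2$ and $r_0=1/k'$. The law (1) needs no knowledge of the wind.

## V. Conclusions

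Among many power-law sources, the reliability of the ascending direction is decided, away from equality, by comparing $\chi$ with $p+2$. For exponential kernels, non-degeneracy suffices at every swarm size.

The positive results assert arrival near some source. They do not assert that the swarm stays there, or that this source is the strongest. The traps use many carefully placed sources, and we give no lower bound on the size of their basins. The case $\chi=p+2$ remains open, except for $n=3$ and $p=1$, as does the effect of measurement noise.

## VI. Appendix

Here we prove Theorem III.1(b). We use the following standard facts.

- Hyperbolic equilibria and periodic orbits persist under $C^1$-small perturbations. Compact parts of stable and unstable manifolds vary continuously in the $C^1$ sense [12].
- A continuous map from a box in $\mathbb R^j$ to $\mathbb R^j$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces normal to the $i$-th axis. This is the Poincaré–Miranda theorem [13].

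Normalize $D=1$, and choose coordinates with $P=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For the geometry $tX$, the field (1) is
$$\mathcal L_t\sigma(r)=t^{-1}\langle\sigma(r+tx)x\rangle=\int_0^1\langle xx^T\nabla\sigma(r+t'tx)\rangle\,dt'. \tag{8}$$
As $t\to0$, it converges to $P\nabla\sigma$ in $C^1$ away from the sources.

The kernel is homogeneous, so it suffices to find traps of $\mathcal L_t\sigma$ whose distance to the sources is an arbitrarily large multiple of $t$. We may use continuous distributions of sources, because a trap persists when they are replaced by fine Riemann sums. We may also replace $X$ by $-X$, which only reflects the problem through the origin.

**Lemma VI.1.** *Theorem III.1(b) holds when $n=3$ and $p\le1$.*

*Proof.* For $p<1$, place unit sources at $\pm e_1,\pm e_2,\pm e_3$. By (3), the origin is a critical point with Hessian $2p(p-1)I$. It is a hyperbolic sink of $P\nabla\sigma$, and it persists for $\mathcal L_t\sigma$ when $t$ is small.

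Let $p=1$. Take a plane on which distinct robot positions have distinct projections. By Hermite interpolation, the real part of a complex polynomial on that plane can vanish at all the projections and have any prescribed gradients there. Adding such functions for two different planes gives a harmonic polynomial $f$ with $f(x_i)=0$ and $\nabla f(x_i)=-x_i$. The field $\mathcal L_1f$ then vanishes at the origin, with Jacobian $-P$.

On any sphere centred at the origin, a source density equal to a spherical harmonic produces inside the sphere a positive multiple of the corresponding solid harmonic. Hence some smooth density produces $f$. Adding a large constant makes the density positive. It changes the signal inside only by a constant, which (8) ignores. The sphere can be arbitrarily large. ∎

From now on, $p>n-2$ and $\chi>p+2$. We first build a saddle at which volume contracts, together with an arc from its unstable direction back to a stable direction.

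**Lemma VI.2.** *There are a signal $\sigma_0$, even in each coordinate, and a smooth embedded arc $\Gamma:[0,S]\to\mathbb R^n$, parametrized by arclength and avoiding the sources, with the following properties. Write $\tau=\Gamma'$ and $v_0=P\nabla\sigma_0$.*

1. *The sources and the arc lie in the plane spanned by $e_1,e_2$.*
2. *$\nabla v_0(0)=\operatorname{diag}(\beta_1,-\beta_2,\dots,-\beta_n)$ has negative trace, all $\beta_j$ are positive, and $\beta_2<\beta_3$ if $n=3$.*
3. *The arc begins with a segment of the positive $e_1$-axis, directed away from $0$. It ends with a segment of the positive $e_2$-axis, directed towards $0$. The corner $\Lambda=[\Gamma(S),0]\cup[0,\Gamma(0)]$ meets $\Gamma$ only at its ends, and consists of $0$ together with a stable and an unstable half-orbit of $v_0$.*
4. *$\tau\cdot\nabla\sigma_0>0$ outside a compact subset of the interior of a straight piece $J$. This piece is parallel to no nonzero difference $x_i-x_j$.*

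*Proof.* Put unit sources at $\pm e_1$. By (3),
$$\nabla v_0(0)=2p\operatorname{diag}\big((p+1)\lambda_1,-\lambda_2,\dots,-\lambda_n\big),$$
whose trace is $2p\lambda_1(p+2-\chi)<0$. For $0<h'\ll h\ll1$, join the following pieces:

- the segment from $(\frac14,0)$ to $(1-he^{3\pi/2},0)$;
- the spiral $(1,0)+he^{5\pi/2-t}(\cos t,\sin t)$, $\pi\le t\le5\pi/2$, which ends at $(1,h)$;
- the segment $J$ from $(1,h)$ to $(-h',h)$;
- the segments from $(-h',h)$ to $(0,h/2)$ and from there to $(0,h/4)$.

This path is embedded. The first segment is strictly uphill for $\sigma_0$. So is the spiral, which makes an angle $\pi/4$ with the direction to the nearby, dominant source. The last two segments are strictly uphill because $\partial_2\sigma_0<0$ there and $h'$ is small. The piece $J$ is strictly uphill near both ends, since $\partial_1\sigma_0(1,h)<0$, while $\partial_1\sigma_0(0,h)=0$ and $\partial_1^2\sigma_0(0,h)>0$.

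These strict inequalities survive a small tilt of $J$, which avoids the finitely many excluded directions. At each corner of the path both tangents are uphill, so it can be rounded with uphill tangents. If $n=3$, we finally add two equal, very weak sources at $\pm2e_2$. By (3), they decrease $\beta_2$ and increase $\beta_3$, and they preserve the other properties. ∎

Let $\Pi$ be the orthogonal projection onto $\tau^\perp$. Choose a smooth orthonormal frame $\nu_1,\dots,\nu_{n-1}$ of $\tau^\perp$, with $\nu_1(0)=e_2$, that is constant on $J$ and on two short straight *end pieces* of $\Gamma$.

If $n=3$, let the frame depend smoothly on a parameter $\theta\in[0,\pi]$, through a twist between $J$ and the last end piece, so that
$$\nu_1(S)=\cos\theta\,e_1+\sin\theta\,e_3 .$$
If $n=2$, this parameter is absent. We also translate the background, writing $v_a=v_0(\cdot-a)$ for $a\in[-a_0,a_0]^n$. The pair $(a,\theta)$ will be chosen at the very end.

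The construction involves positive numbers
$$\eta,\quad w,\quad 1/Q,\quad\mu,\quad a_0,\quad\delta,\quad\varepsilon, \tag{9}$$
each sufficiently small in terms of the preceding ones. The swarm will have radius $\eta\delta$, and the trap will stay at distance at least $\delta/2$ from the sources. Constants $C,c$ are independent of (9), while $C'$ may depend on $\eta$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $(a,\theta)$, by the choice of $\delta$ and then of $\varepsilon$.

We next describe the effect of straight lines of sources. For $y,u\in\tau^\perp$, a line through $u$ parallel to $\tau$, with a suitable constant density $\varrho_p$, produces at $y$ the gradient $G(y-u)$, where $G(y)=-y/|y|^{p+1}$. The integral defining this gradient converges for all $p>0$. By (8), a swarm of radius $\eta$ feels the field
$$W_u(y)=\int_0^1\langle xx^TG(y-u+t\eta\Pi x)\rangle\,dt=PG(y-u)+O(\eta).$$
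The error bound holds in $C^2$ for $|y|\le\frac14$ and $1\le|u|\le2$.

For a unit vector $\nu\in\tau^\perp$, we have $\nabla G(\pm\nu)=(p+1)\nu\nu^T-I$ on $\tau^\perp$. Thus there are $c_j>0$ with $2\sum_jc_j\nabla G(\nu_j)=H$, where, in the frame,

- for $n=2$: $H=1$ and $c_1=1/(2p)$;
- for $n=3$: $H=\operatorname{diag}(1,h_2)$ with $h_2=\lambda_1/(2\lambda_3)$, and $(c_1,c_2)=(p+h_2,\,1+ph_2)/(2p^2-2)$.

Take a weight $c_*\in[0,\eta]$ and an offset $u_*$, constant in the frame, with $1<|u_*|<2$. Define
$$Z=\sum_jc_j(W_{\nu_j}+W_{-\nu_j})+c_*W_{u_*},\qquad Z_j=W_{\nu_j}-W_{-\nu_j}.$$
Up to errors $O(\eta)$,
$$Z(0)=0,\qquad\partial_yZ(0)=PH,\qquad Z_j(0)=2P\nu_j,\qquad\partial_yZ_j(0)=0. \tag{10}$$

In particular, $\tau$ and the vectors $Z_j(0)$ form a basis. Let $\Phi$ be the linear functional with $\Phi(\tau)=1$ and $\Phi(Z_j(0))=0$ for all $j$. Then
$$\Phi(\xi)=\frac{\tau^TP^{-1}\xi}{\tau^TP^{-1}\tau}+O(\eta|\xi|). \tag{11}$$
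The number $\Phi(Z(0))$ is the speed along the lines once their sideways pulls are balanced. It vanishes in the limit $\eta\to0$, but not for a suitable arrangement at positive size.

**Lemma VI.3.** *After replacing $X$ by $-X$ if necessary, $u_*$ and $c_*$ can be chosen so that $\Phi(Z(0))>0$ on $J$.*

*Proof.* Let $F$ be a radial primitive of $G$. Then
$$\Phi(W_u(0))=\eta^{-1}\langle\Phi(x)F(\eta\Pi x-u)\rangle .$$
By non-degeneracy, $\Phi(x_i)\ne0$ for some $i$. The right side is real analytic in $u$ away from the points $\eta\Pi x_i$ with $\Phi(x_i)\neq0$. On $J$, distinct positions have distinct projections, so its gradient blows up at each of these points. Every component of the domain of analyticity has such a point on its boundary. The function therefore cannot vanish on an open set.

Choose $u_*$ where it is nonzero, and then choose $c_*\in[0,\eta]$ with $\Phi(Z(0))\ne0$. The substitution $(X,u_*)\mapsto(-X,-u_*)$ preserves $P$ and each $Z_j(0)$, and it reverses $Z(0)$. So the sign can be made positive. ∎

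We now adjust the densities along $\Gamma$. Consider the model field
$$V(s,y)=v_a(\Gamma(s))+M(s)Z(s,y)+\sum_jb_j(s)Z_j(s,y),$$
where the $b_j$ are determined by the condition $\Pi V(s,0)=0$.

**Lemma VI.4.** *There is a continuous function $M$, with $\mu\le M\le C'$ and $M=\mu$ on the end pieces, such that $|b_j|<c_jM$ and, for $|y|\le\frac14$,*
$$\tau\cdot V(s,0)\ge c,\qquad\partial_yV(s,y)=M(s)\big(PH+O(\eta+|y|)\big). \tag{12}$$

*Proof.* By (10), $|b_j|\le C(|\Pi v_a(\Gamma)|+\eta M)$. Take
$$M=\mu+C_1|\Pi v_0(\Gamma)|+M_0,$$
where $C_1$ is a large constant and $M_0\ge0$ is continuous and supported in $J$. Since $\eta$ is small and $a_0\ll\mu$, we get $|b_j|<c_jM$. Together with (10), this gives the derivative estimate. On the end pieces, $\Pi v_0=0$, so $M=\mu$.

Applying $\Phi$ to $V(s,0)$ gives
$$\tau\cdot V(s,0)=\Phi(v_a)+M\,\Phi(Z(0)).$$
By (11) and Lemma VI.2, the first term is bounded below by a positive constant outside a fixed compact interval $J'$ in the interior of $J$. Off $J$, the second term is $O(\eta)$, because $M\le C$ there. On $J$ it is positive, by Lemma VI.3. Taking $M_0$ large enough on $J'$ completes the proof. ∎

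The lines in $V$ have offsets $u=\pm\nu_j,u_*$ and nonnegative weights $g=Mc_j\pm b_j,\ Mc_*$, respectively. For each of them, place sources on the curve $\Gamma(s)+\delta u(s)$ with density $\varrho_p\delta^pg(s)\,ds$. Let $\sigma$ be their signal plus $\sigma_0(\cdot-a)$, and put
$$v=\mathcal L_{\eta\delta}\sigma .$$

For the new sources, we temporarily replace $\phi(z)$ by $\delta^{-p}\tilde\phi(z/\delta)$, where $\tilde\phi$ is smooth and equals $\phi$ for $|z|\ge\frac14$. Then $v$ is smooth near $\Gamma\cup\Lambda$ and depends continuously, in $C^1$, on $(a,\theta)$. We will check that the replacement does not affect the orbit we find.

**Lemma VI.5.** *(i) For $Q\delta\le s\le S-Q\delta$ and $|y|\le\frac14$, the difference $v(\Gamma(s)+\delta y)-V(s,y)$ and its $y$-derivative are bounded by $C\mu Q^{-p}+o(1)$.*

*(ii) In a fixed neighbourhood of $\Lambda$, for $j=0,1$,*
$$\|\nabla^j(v-v_a)(r)\|\le C\mu\,\delta^{-j}\big(1+\operatorname{dist}(r,\Gamma)/\delta\big)^{-p-j}+o(1).$$

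*Proof.* The background contributes $v_a+o(1)$ in $C^1$. For the new sources, use (8) and $|\nabla^{j+1}\tilde\phi(z)|\le C(1+|z|)^{-p-1-j}$.

For (i), write the integration variable as $s+\delta t$. The powers of $\delta$ cancel. Since $\Gamma$ is smooth and embedded, the integrand and its $y$-derivative are bounded by $C'(1+|t|)^{-p-1}$. For bounded $t$, they converge uniformly to those of the straight lines with weights frozen at $s$. The part of these lines outside the range of integration contributes at most $CM(s)(\min\{s,S-s\}/\delta)^{-p}$. This is at most $C\mu Q^{-p}$ on the end pieces, and it is $o(1)$ elsewhere.

For (ii), choose a neighbourhood at positive distance from the background sources and from the part of $\Gamma$ outside the end pieces. That part carries total strength $O(\delta^p)$ and contributes $o(1)$. The end pieces contribute at most
$$C\mu\delta^{-j}\int_{\mathbb R}\big(1+\operatorname{dist}(r,\Gamma)/\delta+|t|\big)^{-p-1-j}dt,$$
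which gives the bound. ∎

The *channel* is the set
$$\mathcal C=\{\Gamma(s)+\delta y:\ Q\delta\le s\le S-Q\delta,\ y\in\tau(s)^\perp,\ y^THy\le w^2\}.$$
Its entrance and exit lie in the hyperplanes $\Sigma_0$ and $\Sigma_1$ normal to $\Gamma$ at $s=Q\delta$ and $s=S-Q\delta$. These hyperplanes are normal to $e_1$ and $e_2$, respectively, and we use them only near the corresponding ends of $\Gamma$.

**Lemma VI.6.** *The backward orbit of $\Gamma(S-Q\delta)$ stays in $\mathcal C$ until it reaches the entrance, at a point $z^-$ that depends continuously on $(a,\theta)$.*

*Let $\mathcal B$ be the derivative at $z^-$ of the passage map from entrance to exit. If $n=3$ and $\theta\in\{0,\pi\}$, then $\mathcal B$ maps every nonzero vector of the cone $\mathcal K=\{\zeta_2e_2+\zeta_3e_3:|\zeta_3|\le\zeta_2\}$ to within an angle*
$$C\eta+C'(w+Q^{-p})+o(1)$$
*of $\cos\theta\,e_1$.*

*Proof.* By (12) and Lemma VI.5(i), $\tau\cdot v\ge c$ in $\mathcal C$. We can therefore use $s$ as the independent variable. In frame coordinates,
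$$\delta y'=\frac{\Pi v}{\tau\cdot v}+O(\delta),$$
where the error also has $y$-derivative $O(\delta)$. Put $A=\Pi PH$. Since $M\ge\mu$, this equation and its variational equation take the form
$$\delta y'=\frac{M}{\tau\cdot v}(Ay+E_0),\qquad\delta\zeta'=\frac{M}{\tau\cdot v}(A+E_1)\zeta,$$
with
$$|E_0|\le C(\eta+w)w+CQ^{-p}+o(1),\qquad\|E_1\|\le C\eta+C'(w+Q^{-p})+o(1).$$

On the lateral boundary of $\mathcal C$, we have $y^THAy=(Hy)^TP(Hy)\ge cw^2$. So $y^THy$ is strictly increasing there, and a backward orbit can leave only through the entrance. It crosses the entrance transversally, which gives continuity.

Let $n=3$. The matrix $A$ is similar to the symmetric matrix $H^{1/2}\Pi PH^{1/2}$. The first diagonal entry of the latter is at least $\lambda_1$, and the second is at most $\lambda_1/2$. Hence $A$ has distinct real eigenvalues, and its leading eigenvector $f_1$ can be normalized by $f_1\cdot\nu_1=1$. For $\theta\in\{0,\pi\}$, the matrix $A$ is diagonal on both end pieces. There $f_1=e_2$ and $f_1=\cos\theta\,e_1$, respectively.

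In a smooth eigenbasis of $A$, let $\varsigma$ be the ratio of the second component of $\zeta$ to the first. While $|\varsigma|\le1$,
$$\delta|\varsigma|'\le\frac{M}{\tau\cdot v}\big(-c|\varsigma|+C\|E_1\|\big)+O(\delta).$$
The factor $M/(\tau\cdot v)$ has a positive lower bound independent of $\delta$. Thus $|\varsigma|\le1$ is preserved, the first component keeps its sign, and $|\varsigma|\le C\sup\|E_1\|+o(1)$ at the exit. ∎

It remains to follow the orbit from the exit, past the saddle, back to the entrance.

**Lemma VI.7.** *There is a point $z\in\Sigma_1$, with $z_3=0$ if $n=3$, whose forward orbit stays within $Ca_0+o(1)$ of $\Lambda$ until it reaches a point $z^+\in\Sigma_0$. These points depend continuously on $(a,\theta)$, and the following hold.*

1. *$z_1=a_1+o(1)$, and $z^+_j=a_j+o(1)$ for $j\ge2$.*
2. *For fixed $\delta$, the integral of $\operatorname{div}v$ along this orbit tends to $-\infty$ as $\varepsilon\to0$, uniformly in $(a,\theta)$.*
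3. *Let $\mathcal S$ be the derivative at $z$ of this passage map. If $n=3$ and $\vartheta$ is small, then $\mathcal S$ maps vectors within an angle $\vartheta$ of $e_1$ to within an angle $C(\vartheta+\mu Q+a_0)+o(1)$ of $e_2$.*

*Proof.* Fix a small ball $O$ about the origin, at positive distance from $\Gamma$, on which $\operatorname{div}v_0\le-c$. If $n=3$, we also require the third diagonal entry of $\nabla v_0$ to be below the other two by a fixed margin on $O$. By Lemma VI.5(ii), $v-v_a=o(1)$ in $C^1(O)$. So $v$ has a hyperbolic saddle at $a+o(1)$.

Near $\Lambda\setminus O$, orbits advance along $\Lambda$ with speed bounded below. Integrating Lemma VI.5(ii) along an orbit between $O$ and either section gives
$$\int|v-v_a|\,dt=o(1),\qquad\int\|\nabla v-\nabla v_a\|\,dt\le C\mu Q+o(1). \tag{13}$$
By Gronwall's inequality, the passage maps of $v$ and $v_a$ on these two stretches differ by $o(1)$. Their derivatives differ by at most $C\mu Q+o(1)$.

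By symmetry, the stable manifold of $v_a$ near $\Lambda$ lies in the hyperplane $\{r_1=a_1\}$, and its unstable manifold lies in $a+\mathbb Re_1$. Hence the stable manifold of $v$ meets $\Sigma_1$ in a graph $r_1=\psi(r_3)=a_1+o(1)$, which is a single point if $n=2$. Likewise, the unstable branch in the direction $e_1$ meets $\Sigma_0$ at a point with coordinates $a_j+o(1)$ for $j\geq2$.

Define $z$ by $z_1=\psi(0)+\varepsilon$, with $z_3=0$ if $n=3$. As $\varepsilon\to0$, its orbit converges to a stable half-orbit followed by that unstable branch. This proves 1, and transversality gives continuity. If $n=3$, then $|r_3-a_3|$ does not increase along $v_a$, because all background sources lie in the plane $r_3=a_3$. In either dimension, the orbit therefore stays within $Ca_0+o(1)$ of $\Lambda$.

The time spent outside $O$ is bounded. The time spent in $O$ tends to infinity as $\varepsilon\to0$, uniformly by compactness of the parameter set. This proves 2.

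For 3, let $\xi$ solve the variational equation and put $Y=v\times\xi$. Then
$$\dot Y=(\operatorname{div}v)\,Y-(\nabla v)^TY .$$
Write $\nabla v=\Delta+E$, where $\Delta$ is $\nabla v_0$ at a nearest point of $\Lambda$. By symmetry, $\Delta$ is diagonal. The ratios $\varsigma_j=Y_j/Y_3$, $j=1,2$, satisfy
$$\dot\varsigma_j=(\Delta_{33}-\Delta_{jj})\,\varsigma_j+O(\|E\|)$$
while both have modulus at most $1$. In $O$, the coefficient is at most $-c$, and $\|E\|\le Ca_0+o(1)$. Outside $O$, the time is bounded, and (13) gives $\int\|E\|\le C(\mu Q+a_0)+o(1)$.

At $z$, the direction of $v$ is within $C(\mu+a_0)+o(1)$ of $-e_2$, so $Y$ starts close to the direction $e_3$. The preceding bounds keep it within an angle $C(\vartheta+\mu Q+a_0)+o(1)$ of $e_3$.

At $z^+$, the direction of $v$ is within $C(\mu+a_0)+o(1)$ of $e_1$. There $Y=v\times\mathcal S\xi(0)$, since $\mathcal S\xi(0)$ differs from $\xi$ by a multiple of $v$. As $\mathcal S\xi(0)\perp e_1$, claim 3 follows. ∎

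*Proof of Theorem III.1(b).* By Lemma VI.1, we may assume $p>n-2$ and use the construction above. The orbits of Lemmas VI.6 and VI.7 join into a periodic orbit if
$$z_1=0,\qquad z^+_j-z^-_j=0\quad(j=2,\dots,n). \tag{14}$$
Since $z^-_j=O(\delta)$ for $j\ge2$, the $j$-th left side equals $a_j+o(1)$ for every $j$. It therefore has opposite signs on the faces $a_j=\pm a_0$.

If $n=3$, we add the equation
$$\operatorname{tr}(\mathcal S\mathcal B)=0. \tag{15}$$
The sections are planes, so $\mathcal S\mathcal B$ is defined and continuous even when (14) fails. By the last two lemmas and the order of choices in (9), $\mathcal S\mathcal B$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$ when $\theta=0$, and into the interior of $-\mathcal K$ when $\theta=\pi$. In the basis formed by the edges of $\mathcal K$, its entries are all positive in the first case and all negative in the second. So the trace has opposite signs on these two faces.

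The Poincaré–Miranda theorem now gives parameters that satisfy (14), and also (15) if $n=3$. For the resulting periodic orbit, $\mathcal S\mathcal B$ is the derivative of the return map, and
$$\det(\mathcal S\mathcal B)=\exp\oint\operatorname{div}v\,dt .$$
For fixed $\delta$, the channel contributes a bounded amount to this integral. By Lemma VI.7, the determinant lies in $(0,1)$ when $\varepsilon$ is small. If $n=2$, it is the only multiplier. If $n=3$, the multipliers are $\pm i\sqrt{\det(\mathcal S\mathcal B)}$, by (15). In both cases the orbit is hyperbolic and attracting.

Finally, we check its distance to the sources. The new sources are at distance at least $\delta$ from $\Gamma$, and the channel lies within $\delta/4$ of $\Gamma$. Over a length $(Q+1)\delta$ beyond either end of the channel, the orbit has slope at most $C(\mu+a_0)+o(1)$ with respect to the axis. It therefore stays within $\delta/2$ of that axis. Further on, it is at least $\delta$ past the end of $\Gamma$. All remaining sources are at a distance bounded below independently of $\delta$.

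The orbit is thus at distance at least $\delta/2$ from every source. Since $\eta<\frac14$, every robot is more than $\delta/4$ from every source, so the smoothing of the kernel has no effect near the orbit. We have found a trap at least $1/(2\eta)$ swarm radii from all sources, and $\eta$ can be taken arbitrarily small. ∎
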